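# The Threshold for Envy-Free House Allocation in Thick Random Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when $n$ agents can each be given one of $m$ houses without envy, if they draw strict rankings independently from distributions that need not be uniform or identical. We assume that the market is *thick*: even after conditioning on her higher choices, an agent accounts for only an $o(1/\log^3 m)$ share of the expected demand for any house from any menu. We prove that every such market has a sharp threshold for envy-freeness, determined by an explicit fixed-point equation. For Plackett–Luce preferences with arbitrary common weights $w_j$ and $n\gg\log^3m$, the threshold is $n=\max_{t>0}\sum_j tw_je^{-tw_j}$. We also obtain formulas for logit markets in which every agent resembles sufficiently many others, and for the Mallows model with dispersion $e^{-\beta/m}$ and fixed $\beta$. The known threshold $m=en$ for uniform rankings turns out to be the best case among thick markets.

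## 1 Introduction

The *house allocation problem* asks for a way to give each of $n$ agents a different house from a stock of $m\ge n$ houses [Hylland and Zeckhauser, 1979]. An assignment is *envy-free* if nobody prefers another agent's house to her own. Spare houses make this easier to achieve, because a house that several agents want can be left empty.

Gan, Suksompong, and Voudouris [2019] showed how to find an envy-free assignment in polynomial time whenever there is one. They also proved that $O(n\log n)$ houses suffice with high probability if the rankings are independent and uniformly random. Manurangsi and Suksompong [2021] located the transition in this model at $m=en$.

In the uniform model no house is more popular than another, and the answer depends on this. For example, suppose that everyone prefers one half of the houses to the other half and ranks each half at random. An envy-free assignment must then lie within one half, so the threshold doubles. This raises the question of which feature of the preferences determines the threshold in general.

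We answer this question for independent strict rankings in thick markets. Imagine that each house $k$ is uncontested with probability $q_k$, independently of the other houses, and that each agent goes down her ranking until she meets an uncontested house. The expected number of agents who reach house $j$ is
$$D_j(q)=\sum_{i=1}^n\mathbb E\prod_{k\succ_i j}(1-q_k).$$
If this number were Poisson, consistency would require $q_j=e^{-D_j(q)}$. Define the *capacity* $\kappa$ of the market as the largest $\theta$ for which the equations $q_j=e^{-\theta D_j(q)}$ have a solution with $\sum_jq_j\ge1$.

Our main result, Theorem 2.8, states that in a thick market an envy-free assignment exists with high probability if $\kappa\ge1+\varepsilon$, and fails to exist with high probability if $\kappa\le1-\varepsilon$. In the first case, the same equations bound the distribution of each agent's rank in the best envy-free assignment from both sides.

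Thickness is a nonparametric condition. For identically distributed agents and fixed $\varepsilon$, it holds if learning the top of a ranking raises choice probabilities among the remaining houses by a factor $o(n/\log^3m)$. For Plackett–Luce rankings this factor is $1$, however uneven the weights are. Our requirement is optimal up to the power of the logarithm: the criterion can fail if an agent's share of the demand is of order $\log\log m/\log m$.

The difficulty in the proof is that houses do not become contested independently. One conflict displaces two agents, and the resulting cascade may consume the entire market. We measure time separately at each house, by the demand it receives from outside a small group of agents. On these clocks, the houses that remain untouched form an exact product set, independent of the group's rankings.

As far as we know, a sharp threshold was previously available only for uniform rankings. Kamiyama et al. [2021] studied the complexity of fair house allocation, and Aziz et al. [2024] studied computational questions under uncertain preferences. When agents receive bundles, the asymptotic results of Dickerson et al. [2014] were extended to non-identical agents by Bai and Gölz [2022]. Logit preferences have been analyzed in stable matching by Ashlagi et al. [2023]. The idea of combining Poisson demand with independent availability in a fixed-point model appears in the work of Arnosti [2022] on stable matching, where its accuracy for small capacities is supported by simulations. Our proof adapts the time-change theorem of Meyer [1971] (see Brown and Nair [1988]) and a size-bias recursion of Arratia and Baxendale [2015]. Leaving out a group of agents is in the spirit of the cavity method.

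## 2 Our Results

Let $N=\{1,\dots,n\}$ be the agents and $M=\{1,\dots,m\}$ the houses, where $m\ge\max(n,2)$. Logarithms are natural. A *market* gives each agent a distribution over strict rankings of $M$, and the rankings are drawn independently. A *prefix* of an agent is a sequence, possibly empty, with which her ranking begins with positive probability.

For $F\subseteq M$, let $E_{ij}(F)$ be the event that $j$ is agent $i$'s favorite house in $F\cup\{j\}$. The *demand* for $j$ is
$$D_j(F)=\sum_{i\in N}\Pr[E_{ij}(F)].$$
It is at most $n$, is nonincreasing in $F$, and does not depend on whether $j\in F$. The market is **$\delta$-thick** if
$$\Pr[E_{ij}(F)\mid i\text{'s ranking begins with }\pi]\le\delta D_j(F)\tag{1}$$
for all $i,j,F$ and all prefixes $\pi$ of $i$ that avoid $F\cup\{j\}$. Taking $F=\emptyset$ shows that $\delta\ge1/n$.

For $q\in[0,1]^M$, let $F_q$ contain each house $k$ with probability $q_k$, independently of everything else. Then $D_j(q)=\mathbb E D_j(F_q)$ agrees with the formula in the introduction. The laws of $F_q$ and $F_{q'}$ are within total variation distance $\|q-q'\|_1$. If $q\le q'$, the sets can be coupled so that $F_q\subseteq F_{q'}$.

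For $\theta\geq0$, call $q$ **$\theta$-feasible** if $q_j\le e^{-\theta D_j(q)}$ for all $j$. The map $q\mapsto(e^{-\theta D_j(q)})_j$ is continuous and nondecreasing. Its iterates from the all-ones vector therefore decrease to a fixed point $q^\theta$, which is the largest $\theta$-feasible vector. The **capacity** is
$$\kappa=\max\{\theta:\text{ some }\theta\text{-feasible }q\text{ has }\|q\|_1\ge1\}.$$

Note that $q_jD_j(q)$ is the expected number of agents whose favorite house in $F_q$ is $j$. Hence $\sum_jq_jD_j(q)=n\Pr[F_q\ne\emptyset]$, and a $\theta$-feasible vector with $Q=\|q\|_1\ge1$ satisfies
$$\theta n(1-e^{-Q})\le\sum_jq_j\log\frac1{q_j}\le Q\log\frac mQ\le\frac me.\tag{2}$$
Thus $\theta$ is bounded, and the maximum defining $\kappa$ exists by compactness.

Until the end of the proof of Theorem 2.8, we fix $\varepsilon\in(0,1/2]$ and a $\delta$-thick market with
$$\delta\le\frac{c\,\varepsilon^3}{\log^3m},\tag{3}$$
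where $c>0$ is a sufficiently small absolute constant. Put
$$\eta=\varepsilon/10,\qquad L=100\log m,\qquad b=m^{-10},\qquad r=\lceil16L^2/\eta\rceil.$$
By the choice of $c$, the quantity $\delta L^3/\eta^3$ is as small as we wish. Since $m\ge n\ge1/\delta$, we may also assume that $m$ is large and that $rL<n$. Constants in the $O(\cdot)$ notation of these proofs are absolute.

We write $\tilde q$ for $q$ with all coordinates below $e^{-L}$ replaced by $0$. If $\|q\|_1\ge1$, then $\tilde q\ne0$. Conditioning on the event that $F_q$ avoids the replaced coordinates gives
$$D_j(q)\ge(1-m^{-99})D_j(\tilde q).\tag{4}$$

We begin by showing that the demand against a random set of houses is concentrated. The first step is that a house in low demand has little effect on the others.

**Lemma 2.1.** *For all $F,j,k$, we have $D_j(F\cup\{k\})\ge(1-\delta D_k(F))D_j(F)$.*

*Proof.* We may assume $k\notin F\cup\{j\}$. If $E_{ij}(F)$ occurs and $E_{ij}(F\cup\{k\})$ does not, then the prefix of $i$ ending in $k$ avoids $F\cup\{j\}$. This has probability at most $\Pr[E_{ik}(F)]$. Given any such prefix, $E_{ij}(F)$ has probability at most $\delta D_j(F)$ by (1). Summing over $i$ proves the lemma. ∎

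**Lemma 2.2.** *Suppose that $D_k(q)\le2L$ whenever $q_k>0$. Then for every house $j$:*

1. $\Pr[D_j(F_q)>(1+\eta)\max(D_j(q),b)]\le m^{-50}$.
2. *If $D_j(q)\ge b$, then* $\Pr[D_j(F_q)<(1-\eta)D_j(q)]\le m^{-50}$.

*Proof.* Let $P$ be the support of $q$, and write $F=F_q$ and $\mu=D_j(q)$. We may assume $P\neq\emptyset$ and $\mu>0$. For $H\subseteq P$, put $\Phi(H)=\max_{k\in P}D_k(H)$, and call $H$ *good* if $\Phi(H)\le8L$. Let $\gamma=32\delta L^2\le1$. We claim that

(∗) deleting at most $L$ houses from a good set multiplies every demand by at most $1+\gamma$.

Indeed, by Lemma 2.1, deleting one house from a set with $\Phi\le16L$ multiplies every demand by at most $(1-16\delta L)^{-1}$. Since $(1-16\delta L)^{-L}\le1+\gamma\le2$, the claim follows by induction.

Let $U_i$ be the set of houses that $i$ ranks above $j$. Independently of $F$, draw a set $U$ with
$$\Pr[U=V]=\frac1\mu\sum_i\Pr[U_i=V]\prod_{k\in V}(1-q_k).$$
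Conditioned on avoiding $V$, the set $F$ has the law of $F\setminus V$. So for every function $h$,
$$\mathbb E[D_j(F)h(F)]=\mu\,\mathbb E\,h(F\setminus U).\tag{5}$$
Markov's inequality for $2^{|F\cap U|}$ gives
$$\mu\Pr[|F\cap U|>L]\le2^{-L}\sum_i\mathbb E\prod_{k\in U_i}(1-q_k)(1+q_k)\le n2^{-L}\le m^{-68}.\tag{6}$$
Set $\ell=\lfloor\eta/(4\gamma)\rfloor$. Then $\ell\le m$ and $(1+\gamma)^\ell\le e^{\eta/4}$, and (3) implies $(1+\eta/2)^{-\ell}\le m^{-57}$.

First, we bound the upper tail on good sets. Let $\mu'=\max(\mu,b)$ and $u(t)=\Pr[D_j(F)>t,\ F\text{ good}]$. If $F\setminus U$ is good, so is $F$. Hence (∗), (5), and (6) give
$$t\,u(t)\le\mu\Pr[D_j(F\setminus U)>t,\ F\setminus U\text{ good}]\le\mu\,u\Big(\frac t{1+\gamma}\Big)+m^{-68}.$$
Apply this $\ell$ times, starting at $t=(1+\eta)\mu'$. All arguments stay at least $(1+\eta/2)\mu'$, so
$$u((1+\eta)\mu')\le(1+\eta/2)^{-\ell}+\ell m^{-58}\le m^{-56}.\tag{7}$$

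Next, we show that $F$ is likely to be good. For $s=0,\dots,m$, let $H_s=F\cup\{k\in P:k>s\}$. This is a product set whose probability vector has support $P$ and dominates $q$, so (7) applies to it as well. We have $\Phi(H_0)=\Phi(P)\le2L$.

If $F=H_m$ is not good, there is a first $s$ with $\Phi(H_s)>4L$, and this $H_s$ is good by (∗). Some $k\in P$ then has $D_k(H_s)>4L$, although $\mathbb ED_k(H_s)\le2L$. By (7) and a union bound over $s$ and $k$, this has probability at most $m^{-54}$. Part 1 follows.

Finally, suppose $\mu\ge b$, and let $v(t)=\Pr[D_j(F)\le t]$. By (∗), (5), and (6),
$$(1+\gamma)t\,v((1+\gamma)t)\ge\mu\Pr[D_j(F\setminus U)\le(1+\gamma)t]\ge\mu\,(v(t)-m^{-53}).$$
Apply this $\ell$ times, starting at $t=(1-\eta)\mu$. All arguments stay at most $(1-\eta/2)\mu$, so $v((1-\eta)\mu)\le(1-\eta/2)^\ell+\ell m^{-53}\le m^{-50}$. ∎

We now turn to the procedure that we analyze. It is a sequential form of the algorithm of Gan et al. [2019] for strict rankings. Each agent keeps a list of the houses she has requested. She is *settled* if her list is nonempty and its last house is on no other list.

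> **Algorithm 1**
>
> 1. Start with all lists empty.
> 2. While some agent is unsettled, select the unsettled agent of lowest index.
>    - If her list contains every house, return null.
>    - Otherwise, she *requests* her best unlisted house and appends it to her list.
> 3. Give each agent the last house on her list.

The next lemma is due to Gan et al. We include a proof for this formulation.

**Lemma 2.3.** *Algorithm 1 returns an assignment if and only if an envy-free assignment exists. The returned assignment is envy-free, and every agent weakly prefers it to every other envy-free assignment.*

*Proof.* At step 3, no agent's house is on another agent's list, so there is no envy. Conversely, let $\sigma$ be envy-free. Suppose that so far no agent has gone beyond her house under $\sigma$, and that the list of $i$ ends in $\sigma(i)$. Another agent with $\sigma(i)$ on her list would envy $i$ under $\sigma$, so $i$ is settled. By induction, nobody goes beyond her house under $\sigma$, and null is never returned. ∎

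We run the algorithm in continuous time, letting the selected agent wait for an independent exponential time of mean $1$ before each request. The *search* of agent $i$ consists of her ranking and her $m$ waiting times. It is a Markov chain on prefixes, which the algorithm runs only while she is selected. At prefix $\pi$ she requests $j$ at rate $p_i(j\mid\pi)$, the conditional probability that $j$ comes next. The searches are independent.

The *load* of $i$ on $j$ is the integral of this rate over the time for which her search has run. We use two versions:

- $\Lambda_{ij}(t)$ is the load accumulated by time $t$ of the algorithm.
- $Z_{ij}(F)$ is the load accumulated if her search runs until she first requests a house in $F$, or to the end if $F=\emptyset$. It depends only on $F$ and her own search.

Let $T$ be the time at which the algorithm stops. After $T$ the loads are frozen, and each house receives *dummy* requests from an independent Poisson process of rate $1$. For $S\subseteq N$, give house $k$ the clock
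$$A_k^S(t)=\sum_{i\notin S}\Lambda_{ik}(t)+\max(t-T,0).$$
Fix $y\in[0,\infty]^M$. If $y_k<\infty$, let $R_k^S$ count the requests for $k$ that do not come from $S$, dummy requests included, and that are made at times $t$ with $A_k^S(t)\le y_k$. Define
$$F^S(y)=\{k:y_k<\infty,\ R_k^S=0\}.$$
The agents in $S$ may affect the entire run of the algorithm. Nevertheless, this set is independent of them.

**Lemma 2.4.** *For fixed $S$ and $y$, the counts $R_k^S$ are independent Poisson variables with means $y_k$, and are jointly independent of the searches of the agents in $S$. In particular, $F^S(y)$ has the law of $F_{e^{-y}}$.*

*Proof.* Use the filtration that reveals the entire searches of $S$ at time $0$, and all other requests as they occur. The selected agent is determined by past requests, and the searches are independent. So requests for $k$ from outside $S$ have compensator $A_k^S$, and the number $R_k(t)$ of counted requests up to time $t$ has compensator $\min(A_k^S(t),y_k)$. No two requests are simultaneous. Thus, for any $z_k\in(0,1]$,
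$$\prod_{k:\,y_k<\infty}z_k^{R_k(t)}\exp\big((1-z_k)\min(A_k^S(t),y_k)\big)$$
is a bounded martingale starting at $1$. Every clock tends to infinity. Letting $t\to\infty$, we find that the expectation of $\prod_kz_k^{R_k^S}$, given the searches of $S$, is $\prod_ke^{-(1-z_k)y_k}$. ∎

Color each agent with one of $r$ colors, uniformly and independently of everything else. The algorithm does not use the colors. Let $S(i)$ be the color class of agent $i$. Each class serves as a sample from which we can estimate the demand.

**Lemma 2.5.** *Fix $y$. With probability at least $1-m^{-50}$, every color class $S$ and every house $j$ satisfy*
$$\Big|\sum_{i\in S}Z_{ij}(F^S(y))-\frac{D_j(F^S(y))}r\Big|\le\eta\,\frac{D_j(F^S(y))}r.$$

*Proof.* Fix a color, with class $S$, and a house $j$. By Lemma 2.4, conditioning on $F^S(y)=F$ does not change the joint law of $S$ and its members' searches. We may therefore treat $F$ as fixed. Write $D=D_j(F)$ and $Z_i=Z_{ij}(F)$.

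Expected load equals the expected number of requests, so $\mathbb EZ_i=\Pr[E_{ij}(F)]$. In particular, the case $D=0$ is trivial.

Write $Z_i=\int_0^\infty f(s)\,ds$, where $f(s)$ is her rate of requesting $j$ while her list avoids $F\cup\{j\}$, and is zero afterwards. By (1), the conditional expectation of the remaining integral is always at most $\delta D$. Expand $Z_i^p=p!\int_{s_1<\dots<s_p}f(s_1)\cdots f(s_p)$ and condition successively. For every integer $p\ge2$, this gives
$$\mathbb EZ_i^p\le p!\,(\delta D)^{p-1}\,\mathbb EZ_i.$$

The variables $X_i=\mathbf 1[i\in S]Z_i$ are independent, and their means sum to $D/r$. They satisfy $\sum_i\mathbb E|X_i|^p\le\frac{p!}2va^{p-2}$ for all $p\geq2$, with $v=2\delta D^2/r$ and $a=\delta D$. Under this condition, Bernstein's inequality bounds the probability of a deviation larger than $t$ by $2\exp(-t^2/(2v+2at))$ [Boucheron et al., 2013, Section 2.8]. For $t=\eta D/r$, this is at most $2\exp(-\eta^2/(6\delta r))\le2e^{-L}$. A union bound completes the proof. ∎

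The next two lemmas compare the algorithm with the fixed-point equation, one from each side.

**Lemma 2.6.** *Let $q$ be $(1+\varepsilon)$-feasible with $\|q\|_1\ge1$. There is a vector $y$ with $\|e^{-y}-q\|_1\le2m^{-9}$ such that the following holds with probability $1-O(m^{-8})$: Algorithm 1 returns an assignment, and each agent $i$ weakly prefers her house to every house in $F^{\{i\}}(y)$.*

*Proof.* Let $P\ne\emptyset$ be the support of $\tilde q$. Set $y_j=\log(1/q_j)+2b\le2L$ for $j\in P$, and $y_j=\infty$ otherwise. Then $e^{-y}$ is within $\ell_1$-distance $2m^{-9}$ of both $q$ and $\tilde q$. We abbreviate $F^S(y)$ to $F^S$.

By feasibility and (4), we have $\max(D_j(\tilde q),b)\le y_j/(1+9\eta)$ for $j\in P$. Apply Lemma 2.2 to $\tilde q$, together with Lemma 2.4. For each fixed $S$, with probability $1-O(m^{-9})$,
$$D_j(F^S)\le\frac{1+\eta}{1+9\eta}\,y_j\quad\text{for all }j\in P.\tag{8}$$
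Since $D_j(\emptyset)=n>2L$, all the sets $F^{\{i\}}$ are nonempty with probability $1-O(m^{-8})$. Moreover, $(1+\eta)^2<(1-\eta)(1+9\eta)$. So (8) and Lemma 2.5 show that, with probability $1-O(m^{-8})$,
$$\sum_{i\in N}Z_{ij}(F^{S(i)})<(1-\eta)y_j\quad\text{for all }j\in P.\tag{9}$$

We first control conflicts within a color class. Let $C_i$ consist of the houses in $P$ that $i$ ranks above every house in $F^{\{i\}}$. Call $i$ *exceptional* if $C_i\cap F^{S(i)}\ne\emptyset$.

Since $A_k^{S(i)}\le A_k^{\{i\}}$, a house $k$ can lie in $F^{S(i)}$ only if all the requests counted by $R_k^{\{i\}}$ come from $S(i)\setminus\{i\}$. No agent requests a house twice. Hence, given everything except the colors, $i$ is exceptional with probability at most
$$W_i=\sum_{k\in C_i}r^{-R_k^{\{i\}}}.$$

If $R$ is Poisson with mean $x\le2L$, then
$$\mathbb E[r^{1-R}\mathbf 1_{R\ge1}]=re^{-x}(e^{x/r}-1)\le4Le^{-x}.$$
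Using $e^u\le1+2u$ on $[0,1]$, we obtain
$$\mathbb E\big[\exp(r^{1-R}/(8L))\,\mathbf 1_{R\ge1}\big]\le(1-e^{-x})+e^{-x}=1.$$
Condition on the ranking of $i$, and reveal the counts $R_k^{\{i\}}$ for $k\in P$ in her order of preference. By Lemma 2.4, the running product of the factors $\exp(r^{1-R}/(8L))\mathbf 1_{R\ge1}$ is a nonnegative supermartingale. After the houses of $C_i$, it equals $\exp(rW_i/(8L))$. The maximal inequality gives $\Pr[W_i\ge8L^2/r]\le e^{-L}$. Thus, with probability at least $1-m^{-99}$,
$$W_i\le\eta/2\quad\text{for all }i.\tag{10}$$

Say that an *overflow* occurs if $\sum_i\Lambda_{ij}(t)$ reaches $y_j$ for some $j\in P$ and some $t\le T$. Let $\tau$ be the first such time, or $T$ if there is none. Up to time $\tau$, every request for a house $k\in P$ by an agent other than $i$ is counted by $R_k^{\{i\}}$. Consequently, once $i$ requests a house in $F^{\{i\}}$, she stays settled through time $\tau$. If there is no overflow and all the sets $F^{\{i\}}$ are nonempty, the conclusion of the lemma follows.

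It remains to bound the probability of an overflow. Fix everything except the colors, and suppose that (10) holds and that house $J$ overflows at time $\tau$. The expected load on $J$ at that time from exceptional agents is at most $\eta y_J/2$. With probability at least $1/2$ over the colors, the other agents therefore contribute at least $(1-\eta)y_J$. Each of these agents satisfies
$$\Lambda_{iJ}(\tau)\le Z_{iJ}(F^{\{i\}})\le Z_{iJ}(F^{S(i)}),$$
so (9) fails. Hence an overflow has probability at most $m^{-99}+2\Pr[(9)\text{ fails}]=O(m^{-8})$. ∎

**Lemma 2.7.** *There are a $\frac1{1+\varepsilon}$-feasible vector $q$ and a vector $y$ with $\|e^{-y}-q\|_1\le m^{-9}$ such that the following holds with probability $1-O(m^{-6})$: Algorithm 1 either returns null or gives each agent $i$ a house in $F^{S(i)}(y)$.*

*Proof.* To each $z\in[b,\infty)^M$, associate vectors $q$ and $y$ by
$$q_k=e^{-z_k}\,\mathbf 1[z_k\le L],\qquad y_k=z_k\,\mathbf 1[z_k>b].$$
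They satisfy $\|e^{-y}-q\|_1\le m^{-9}$. Let $P$ be the support of $q$. We claim that if $q$ is not $\frac1{1+\varepsilon}$-feasible, then some $j\in P$ satisfies
$$\Pr[D_j(F_q)\ge(1-\eta)(1+\varepsilon)z_j]\ge1-m^{-50}.\tag{11}$$
There are three cases.

- Suppose $D_k(q)\le2L$ for all $k\in P$. Infeasibility gives $j\in P$ with $D_j(q)>(1+\varepsilon)z_j$, and Lemma 2.2 yields (11).
- Suppose $D_j(P)\ge2L$ for some $j\in P$. Then $D_j(F_q)\ge2L\ge(1+\varepsilon)z_j$ always.
- Otherwise, some $q'$ on the segment between $q$ and the indicator vector of $P$ has $\max_{k\in P}D_k(q')=2L$. Apply Lemma 2.2 to $q'$ and a maximizing house $j$. Since $q\le q'$, we obtain (11).

Start with all coordinates of $z$ equal to $b$. As long as $q$ is not $\frac1{1+\varepsilon}$-feasible, choose $j$ as in (11) and multiply $z_j$ by $1+\eta$. This procedure is deterministic. A coordinate is never raised after it exceeds $L$, so it is raised $O(\log m/\eta)$ times. The procedure therefore stops within $m^2$ steps, and we take the final $q$ and $y$.

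Consider the following statement about the current vector $y$:
$$A_k^S(T)\ge y_k\quad\text{for every color class }S\text{ and every house }k.\tag{12}$$
It holds initially, when $y=0$. Suppose that it holds and that the algorithm returns an assignment. No other agent has requested the house of $i$, and by (12) dummy requests come too late to be counted. Her house is therefore in $F^{S(i)}(y)$. In particular, $\Lambda_{ij}(T)\ge Z_{ij}(F^{S(i)}(y))$ for all $j$.

Now let $j$ be the coordinate raised next. By (11) and Lemmas 2.4 and 2.5, outside an event of probability $O(m^{-8})$, every class $S$ satisfies
$$\sum_{i\in S}Z_{ij}(F^S(y))\ge(1-\eta)^2(1+\varepsilon)z_j/r.$$
Summing over the $r-1$ classes other than a given class $S$, we get
$$A_j^S(T)\ge(1-\eta)^3(1+10\eta)z_j\ge(1+\eta)z_j.$$
So (12) holds for the next vector too. By a union bound over the steps, the probability that the algorithm returns an assignment while (12) fails for the final vector is $O(m^{-6})$. As shown above, (12) implies the conclusion. ∎

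We can now prove the main theorem. Let $G_{id}(q)$ be the probability that $F_q$ contains one of agent $i$'s $d$ favorite houses.

**Theorem 2.8.** *There is an absolute constant $c>0$ such that the following holds for every $\varepsilon\in(0,1/2]$ and every $\delta$-thick market with $\delta\le c\varepsilon^3/\log^3m$.*

1. *If $\kappa\ge1+\varepsilon$, an envy-free assignment exists with probability at least $1-m^{-5}$.*
2. *If $\kappa\le1-\varepsilon$, an envy-free assignment exists with probability at most $m^{-5}$.*
3. *If $\kappa\ge1+\varepsilon$, then for all $i$ and $d$, the probability that Algorithm 1 gives agent $i$ one of her $d$ favorite houses lies between $G_{id}(q^{1+\varepsilon})-m^{-5}$ and $G_{id}(q^{1-\varepsilon})+m^{-5}$.*

*Proof.* If $\kappa\ge1+\varepsilon$, apply Lemma 2.6 to $q^{1+\varepsilon}$. With Lemma 2.3, this proves part 1. It also proves the lower bound in part 3, because $F^{\{i\}}(y)$ has the law of $F_{e^{-y}}$ and is independent of the ranking of $i$.

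Now take $q$ and $y$ from Lemma 2.7. Since $1/(1+\varepsilon)>1-\varepsilon$, we have $q\le q^{1-\varepsilon}$. The set $F^{S(i)}(y)$ is independent of the ranking of $i$, which gives the upper bound in part 3.

If $\kappa\le1-\varepsilon$, then this vector satisfies $\|q\|_1<1$, so $\|e^{-y}\|_1\le2$. For each class $S$,
$$\Pr[|F^S(y)|>L]\le2^{-L}\,\mathbb E\,2^{|F^S(y)|}\le e^22^{-L}.$$
Thus, with probability $1-O(m^{-6})$, any returned assignment would place all $n$ agents in at most $rL<n$ houses. This is impossible, and part 2 follows from Lemma 2.3. ∎

Here are two broad classes of markets to which the theorem applies.

- Suppose that the agents share one distribution, and that conditioning on a prefix avoiding $F\cup\{j\}$ multiplies $\Pr[E_{ij}(F)]$ by at most $K$. The market is $(K/n)$-thick. The number $n^*=n\kappa$ depends only on the distribution, and it is the threshold for the number of agents whenever $n\gg K\log^3m$.
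- Suppose that the agents have different distributions, and that $p_i(j\mid\pi)\le Kp_i(k\mid\pi)$ for every agent $i$, prefix $\pi$, and unlisted houses $j,k$. Given any prefix avoiding a set $A$, each house in $A$ is the agent's favorite in $A$ with probability between $1/(K|A|)$ and $K/|A|$. The market is therefore $(K^2/n)$-thick, however her later choices depend on her earlier ones.

We remark that it is not enough for $\delta$ to tend to zero. Take $B=g\cdot(3g)!$ groups of $g$ agents, and $B$ blocks of $3g$ houses arranged in a cycle, one block for each group. Each agent ranks her group's block first, uniformly at random. She then ranks the other blocks in cyclic order, each in a fixed internal order. Prefixes that avoid a menu do not affect her choice from it, so the market is $(1/g)$-thick.

For $q=(1/e,\dots,1/e)$, we have
$$D_j(q)\le\frac e3+g\sum_{s\ge1}(1-1/e)^{3gs}.$$
Hence $\kappa\ge3/e-o(1)>1.1$ as $g\to\infty$. However, with probability at least $1-e^{-g}$, two members of some group have the same ranking, which rules out envy-freeness. Here $\delta=\Theta(\log\log m/\log m)$, so the exponent of the logarithm in (3) cannot be lowered below $1$.

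One might hope that agents with differing tastes can manage with fewer houses than uniformly random agents. In thick markets they cannot.

**Corollary 2.9.** *Under the hypotheses of Theorem 2.8, if $m\le(1-2\varepsilon)en$, then an envy-free assignment exists with probability at most $m^{-5}$. If $m\ge(1+\varepsilon)en$ and a transitive group of permutations of the houses preserves the multiset of the agents' distributions, then one exists with probability at least $1-m^{-5}$.*

*Proof.* Suppose $\kappa>1-\varepsilon$, and take a $\kappa$-feasible vector of norm $Q\ge1$. By (2), we have $Q\ge n/(4\log m)$, so $e^{-Q}\le\varepsilon$. Using (2) again gives $m>(1-\varepsilon)^2en$. This proves the first claim.

Under the symmetry assumption, all demands at $q=(1/e,\dots,1/e)$ are equal. Since $\sum_jq_jD_j(q)\le n$, they are at most $en/m$, and so $\kappa\ge m/(en)$. ∎

In particular, this recovers the threshold of Manurangsi and Suksompong [2021].

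Next, we compute the threshold in *logit markets*. Agent $i$ has a vector $w_i$ of positive weights $w_{ij}$, and she forms her ranking by repeatedly drawing an unlisted house with probability proportional to its weight. This is the Plackett–Luce distribution. Call agent $l$ *$K$-similar* to agent $i$ if $w_{ij}/w_{ik}\le Kw_{lj}/w_{lk}$ for all houses $j,k$. Define
$$\lambda=\sup_{t\in[0,\infty)^N}\ \min_{i\in N}\ \sum_{j\in M}t_iw_{ij}\exp\Big(-\sum_{l\in N}t_lw_{lj}\Big).$$

**Theorem 2.10.** *Let $\varepsilon\in(0,1/2]$. Consider a logit market in which every agent has at least $g$ agents $K$-similar to her, herself included, where $K/g\le c\varepsilon^3/\log^3m$.*

1. *If $\lambda\ge1+2\varepsilon$, then $\kappa\ge1+\varepsilon$, and an envy-free assignment exists with probability at least $1-m^{-5}$.*
2. *If $\lambda\le1-2\varepsilon$, then $\kappa\le1-\varepsilon$, and an envy-free assignment exists with probability at most $m^{-5}$.*

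*If all agents have the same weights $w_1,\dots,w_m$, the hypothesis holds whenever $n\ge\log^3m/(c\varepsilon^3)$, and*
$$\lambda=\frac1n\max_{t>0}\sum_{j\in M}tw_je^{-tw_j}.$$

*Proof.* Put $\delta=K/g$, and keep the notation $\eta$ and $L$. For every nonzero vector $a\ge0$, similarity gives
$$\frac{w_{ij}}{\langle w_i,a\rangle}\le\delta\sum_{l\in N}\frac{w_{lj}}{\langle w_l,a\rangle}.\tag{13}$$
Given any prefix avoiding $F\cup\{j\}$, the probability of $E_{ij}(F)$ is $w_{ij}/\sum_{k\in F\cup\{j\}}w_{ik}$. So (13) shows that the market is $\delta$-thick. By Theorem 2.8, it suffices to prove the bounds on $\kappa$. Write $x_j(t)=\sum_it_iw_{ij}$.

Suppose $\lambda\ge1+2\varepsilon$, and let $\theta=1+19\eta<\lambda$. The continuous nondecreasing map $t\mapsto(\theta/\langle w_i,e^{-x(t)}\rangle)_i$ sends some vector to a vector below it. Its iterates from $0$ therefore converge to a fixed point $t$. Write $x=x(t)$. By (13), we have $t_iw_{ij}\le\delta x_j$.

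Set $q_j=e^{-x_j-\eta}$ if $x_j\le L$, and $q_j=0$ otherwise. The variable $Y_i=\sum_{j\in F_q}t_iw_{ij}$ is a sum of independent terms in $[0,\delta L]$, and
$$\mathbb EY_i\ge e^{-\eta}(\theta-mLe^{-L})\ge1+17\eta.$$
In particular, $\|q\|_1\ge1/(\delta L)\ge1$. By the Chernoff bound, all the $Y_i$ are at least $1+\varepsilon$, except with probability at most $ne^{-L}$. When they are,
$$D_j(F_q)\le\sum_i\frac{t_iw_{ij}}{Y_i}\le\frac{x_j}{1+\varepsilon}.$$
Hence $(1+\varepsilon)D_j(q)\le x_j+2n^2e^{-L}\le x_j+\eta$. So $q$ is $(1+\varepsilon)$-feasible, which proves part 1.

Now suppose $\kappa>1-\varepsilon$, and take a $(1-\varepsilon)$-feasible $q$ with $\|q\|_1\ge1$. For $j$ in the support of $\tilde q$, inequality (4) gives
$$D_j(\tilde q)\le\frac{\log(1/q_j)}{1-11\eta}\le3L.$$
Let $V_j=\sum_iw_{ij}/\langle w_i,\tilde q\rangle$. By Jensen's inequality and (13),
$$D_j(\tilde q)\ge\sum_i\frac{w_{ij}}{w_{ij}+\langle w_i,\tilde q\rangle}\ge\frac{V_j}{1+\delta V_j}.$$
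On the support of $\tilde q$, it follows that $V_j\le D_j(\tilde q)/(1-3\delta L)$, and so $(1-12\eta)V_j\le\log(1/q_j)$. Taking $t_i=(1-12\eta)/\langle w_i,\tilde q\rangle$ gives $e^{-x(t)}\ge\tilde q$. Therefore $\lambda\ge1-12\eta>1-2\varepsilon$, which proves part 2.

For common weights, take $K=1$ and $g=n$. For a given value of $\sum_it_i$, the minimum in the definition of $\lambda$ is largest when the $t_i$ are equal. This gives the last formula. ∎

Finally, consider the *Mallows model* with dispersion $\varphi$. Here the probability of a ranking is proportional to $\varphi^I$, where $I$ is its number of inversions relative to $1\succ2\succ\dots\succ m$.

**Corollary 2.11.** *Fix $\beta>0$, and let the agents draw independent Mallows rankings with $\varphi=e^{-\beta/m}$. Suppose that $m\to\infty$ and $n/m\to\nu\in(0,1]$, and put*
$$\psi(\beta)=\frac{1-e^{-\beta}}\beta\exp\Big(-\frac\beta{e^\beta-1}\Big).$$
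*The probability that an envy-free assignment exists tends to $1$ if $\nu<\psi(\beta)$, and to $0$ if $\nu>\psi(\beta)$.*

*Proof.* First consider the logit market with common weights $w_j=\varphi^j$. The terms $t\varphi^je^{-t\varphi^j}$ are bounded and unimodal in $j$. Comparing the sum with an integral gives, uniformly in $t$,
$$\sum_jt\varphi^je^{-t\varphi^j}=\frac m\beta\big(e^{-te^{-\beta}}-e^{-t}\big)+O(1).$$
The main term is largest at $t=\beta/(1-e^{-\beta})$, where it equals $m\psi(\beta)$. Thus $\lambda\to\psi(\beta)/\nu$.

In the Mallows model, the next house is the $s$th unlisted house of the reference order with probability proportional to $\varphi^s$. These probabilities differ by a factor of at most $e^\beta$, so the market is $(e^{2\beta}/n)$-thick. After a prefix of length at most $m^{2/3}$, the odds between any two unlisted houses agree with the logit odds up to a factor $1+o(1)$.

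In both models, $\Pr[E_{ij}(F)]\ge e^{-\beta}/m$ for all $F$. Also, if $|F|\ge\sqrt m$, the first $\lfloor m^{2/3}\rfloor$ houses of a ranking miss $F$ with probability $\exp(-\Omega(m^{1/6}))$. Hence the two models have the same demands $D_j(F)$ up to a factor $1+o(1)$, uniformly over $j$ and over such $F$.

By (2), a $\theta$-feasible vector in either model with $\theta\ge1/2$ and $\|q\|_1\ge1$ has $\|q\|_1=\Omega(m/\log m)$. Then $|F_q|\ge\sqrt m$ except with probability $\exp(-\Omega(m/\log m))$. So $q$ is $(1-o(1))\theta$-feasible in the other model. The bounds on $\kappa$ from Theorem 2.10, for a small fixed $\varepsilon$, therefore carry over to the Mallows model with $\varepsilon/2$ in place of $\varepsilon$. Theorem 2.8 completes the proof. ∎
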